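\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\la{\langle}
\def\ra{\rangle}
\def\Tr{{\rm Tr}}
\def\sgn{{\rm sgn}}
\def\Re{{\rm Re}\,}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cM{{\cal M}}

\begin{document}

\begin{center}
{\Large\bfseries Fuzzy Spaces and Sharp Bounds on\\[4pt] Correlations in Planar Matrix Ensembles}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the joint eigenvalue distribution of two general observables in a pair of Gaussian matrix ensembles with correlation $\gamma$, in the planar limit. Each observable may involve any number of matrices, in any order. We compare this distribution with the correlated Wigner distribution, which was found for a scalar field on the fuzzy sphere and its Laplacian. For every $|\gamma|<1$, the joint density, relative to the product of its marginals, lies between the minimum and the maximum attained in the correlated Wigner case. We also prove that the correlated Wigner distribution is exactly extremal, in the sense of Borell's noise stability theorem, in three regimes: for all spectral fractions if $|\gamma|$ is below an absolute constant; for every $|\gamma|<1$ if both fractions are close enough to $0$ or $1$; and for fractions $1/2$ if $|\gamma|\le 2/5$. For the remaining parameters we prove only local extremality.
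\end{abstract}

\section{Introduction}

Wigner introduced random matrices as a substitute for Hamiltonians too complicated to write down \cite{wigner}. His semicircle later became the normal law of Voiculescu's free probability, which describes several large matrices at once \cite{voic}. The importance of the ordinary normal law rests partly on its being a limit, and partly on its being the extreme case of many inequalities. It is natural to ask how much of this second role survives for matrices.

Field theory on a fuzzy space \cite{madore} leads directly to such a question. The field is a matrix $M$, and its derivatives are further matrices, correlated with it. Steinacker argued that planarity produces a semicircle for $M$ \cite{stein}. Nair, Polychronakos and Tekel then computed the planar correlators of $M$ with its Laplacian $B$, and found a correlated Wigner distribution depending on one parameter $\gamma$ \cite{NPT}. Further observables and interactions were considered in \cite{tekel,poly}. Among the issues raised in \cite{NPT} are more general products of matrices, the effect of their ordering, and the meaning of the distribution for correlated free variables.

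One cannot expect a closed formula for every observable. One can ask, however, whether the simplest observables bound all the others. Suppose that one Hamiltonian is built from a set of fields and another from a correlated set. How large, and how small, can the overlap between their eigenspaces be?

For commuting Gaussian variables the answer is Borell's theorem: among events of given probabilities, parallel half-spaces are the most correlated \cite{borell}. It underlies the ``majority is stablest'' theorem \cite{MOO}, and has by now several proofs \cite{MN,eldan}. The matrix analogue of a half-space is the span of the top eigenvectors of a linear field. The analogue of Borell's theorem would say that the distribution of \cite{NPT} is extremal among those of all pairs of observables.

For functions of a single matrix this follows from the rearrangement inequality on the three-sphere \cite{BT}. The difficulty comes from several noncommuting matrices. In that setting Biane proved hypercontractivity \cite{biane}, and the inequality of Haagerup and Bo\.zejko \cite{haag,boz} gives a sharp upper bound on the density of overlaps. A free analogue of Bobkov's isoperimetric inequality was given recently by Shlyakhtenko \cite{shl}. These results do not determine the largest overlap at given dimensions and given correlation. We also know of no earlier lower bound on the overlaps that holds for all $\gamma$ uniformly in the number of matrices.

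We obtain three results, all in the planar limit and all independent of the number of matrices.
\begin{enumerate}
\item For every $|\gamma|<1$, the density of overlaps of two arbitrary observables lies between $(1-|\gamma|)/(1+|\gamma|)^3$ and $(1+|\gamma|)/(1-|\gamma|)^3$. These are the extreme values for the correlated Wigner distribution. The new part is the lower bound, a Harnack inequality. It has no dimension-free counterpart for commuting variables, where it fails already for one Gaussian pair.
\item The matrix form of Borell's theorem holds exactly, with its cases of equality, in three regimes. These are weak correlation with arbitrary spectral fractions, arbitrary correlation with fractions close to $0$ or $1$, and $|\gamma|\le2/5$ with fractions $1/2$.
\item For all $0<\gamma<1$ and all fractions, half-spaces are strict local maximizers, up to rotations of the fields.
\end{enumerate}
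We have not been able to prove global extremality for all values of the parameters, and we do not claim it.

The lower bound comes from lifting the factorization of the denominator of the correlated Wigner distribution to an identity between operators. For the second and third results we single out one matrix and treat the others as a perturbation, which is controlled by the zero mode associated with rotations. Small correlation as a starting point, and the use of such symmetries in a second variation, are familiar from the commutative problem \cite{heil,HT}.

\section{Ensembles and correlators}

\subsection{The ensembles}

Consider $n$ independent free scalar fields $M_i$ on the fuzzy sphere, and let $B_i$ be the result of applying the kinetic operator to $M_i$. Normalize them to unit variance and call the results $s_i$ and $s_i'$. As in \cite{NPT}, we consider the regime where normalized traces $\tau=\lim \frac1N\la\Tr\,\cdot\,\ra$ are given by planar Wick contractions, with
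\be
\tau(s_is_j)=\tau(s_i's_j')=\delta_{ij},\qquad \tau(s_is_j')=\gamma\,\delta_{ij}.
\ee
We take this rule as the definition of the theory. For correlated matrices from the Gaussian unitary ensemble it is Voiculescu's theorem \cite{voic}. Since the sign of $\gamma$ can be absorbed in $s_i'$, we assume $0<\gamma<1$.

We use the standard Fock representation \cite{voic,BKS}. Let $\cF$ have an orthonormal basis labeled by words $I=i_1\cdots i_k$ in the letters $1,\dots,n$, with the empty word denoted by $\Omega$. The operator $l_i$ adds the letter $i$ on the left, so that $l_i^*l_j=\delta_{ij}$ and $\sum_i l_il_i^*\le1$. Then $s_i=l_i+l_i^*$ and $\tau(F)=\la\Omega,F\Omega\ra$. An \emph{observable} is an element of the von Neumann algebra $\cM$ generated by the $s_i$. This includes polynomials, in any ordering, and their spectral projections. We write $\la F,F'\ra=\tau(F^*F')$.

The Wick products
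\be
U_I=\sum_{j=0}^{k} l_{i_1}\cdots l_{i_j}\,l^*_{i_{j+1}}\cdots l^*_{i_k}
\label{wick}
\ee
form an orthonormal basis of $L^2(\cM)$. We write $F=\sum F_IU_I$, and denote by $F_{(k)}$ the part with $|I|=k$, called level $k$. The inequality of \cite{haag,boz} and its dual read
\be
\|F_{(k)}\|\le (k+1)\|F_{(k)}\|_2,\qquad \|F_{(k)}\|_2\le(k+1)\,\tau(|F|).
\label{haag}
\ee
Let $T$ multiply level $k$ by $\gamma^k$. The correlator of $F^*$, evaluated on the fields $s_i$, with $F'$, evaluated on the fields $s_i'$, is
\be
\la F,TF'\ra=\sum_I\gamma^{|I|}\,\overline{F_I}\,F'_I .
\label{corr}
\ee
Primes will always refer to the second observable and never to derivatives.

For hermitian $u,u'$, the joint eigenvalue distribution $\nu$ gives the rectangle $J\times J'$ the weight $\la 1_J(u),T\,1_{J'}(u')\ra$. Its moments are the ordered correlators of a power of $u$ with a power of $u'$. For polynomial observables it is the limit of the measure which puts the weight $|\la\psi_i|\psi_j'\ra|^2/N$ at each pair of eigenvalues, $\psi_i$ and $\psi'_j$ being the eigenvectors.

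\subsection{The correlated Wigner distribution and the bounds}

A \emph{linear field} is a combination $s=\sum c_is_i$ with $c$ a real unit vector. Its distribution is $d\sigma=\sqrt{4-x^2}\,dx/2\pi$, and its Wick powers are the Chebyshev polynomials $U_k(2\cos\theta)=\sin(k+1)\theta/\sin\theta$. On functions of $s$, the operator $T$ has the kernel
\be
K(x,x')=\sum_k\gamma^kU_k(x)U_k(x')
=\frac{1-\gamma^2}{|1-\gamma e^{i(\theta+\theta')}|^2\,|1-\gamma e^{i(\theta-\theta')}|^2}.
\label{K}
\ee
The measure $K\,d\sigma\,d\sigma$ is the correlated Wigner distribution of \cite{NPT}, rescaled to radius $2$. The minimum and maximum of $K$ are
\be
\kappa_-=\frac{1-\gamma}{(1+\gamma)^3},\qquad \kappa_+=\frac{1+\gamma}{(1-\gamma)^3}.
\ee

\begin{theorem}\label{thm1}
For every $n$, every $0<\gamma<1$ and all positive $F,F'\in\cM$,
\be
\kappa_-\,\tau(F)\tau(F')\le\la F,TF'\ra\le\kappa_+\,\tau(F)\tau(F').
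\ee
Consequently, for any two hermitian observables, $\nu$ has a density between $\kappa_-$ and $\kappa_+$ with respect to the product of its marginals. Both constants are optimal.
\end{theorem}

For $0<p<1$, define $a$ by $\sigma([a,2])=p$. We call $1_{\{s>a\}}$ a \emph{half-space} of fraction $p$. With $a'$ related in the same way to $p'$, put
\be
\Lambda_\gamma(p,p')=\int_{x>a}\int_{x'>a'}K(x,x')\,d\sigma(x)\,d\sigma(x').
\ee
We use the same formula for negative $\gamma$.

\begin{theorem}\label{thm2}
Let $P,P'\in\cM$ be projections with traces $p,p'\in(0,1)$. Then
\be
\Lambda_{-\gamma}(p,p')\le\la P,TP'\ra\le\Lambda_\gamma(p,p')
\label{borell}
\ee
in each of the following cases:
\begin{itemize}
\item[(i)] $0<\gamma\le\gamma_0$, where $\gamma_0>0$ is an absolute constant;
\item[(ii)] $0<\gamma<1$, and each of $p,p'$ is within $p_0(\gamma)$ of $0$ or of $1$, where $p_0(\gamma)>0$ depends only on $\gamma$;
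\item[(iii)] $0<\gamma\le2/5$ and $p=p'=1/2$.
\end{itemize}
In these cases the upper bound is attained only by half-spaces of the same linear field, and the lower bound only by half-spaces of opposite linear fields.
\end{theorem}

The lower bound in (\ref{borell}) is the upper bound for the pair $P,1-P'$, so only the upper bound needs a proof. In case (i), writing hermitian observables as integrals of spectral projections gives the rearrangement inequality
\be
\la u,Tu'\ra\le\iint u^\sharp(x)\,u'^\sharp(x')\,K(x,x')\,d\sigma(x)\,d\sigma(x'),
\ee
where $u^\sharp$ is the nondecreasing function of a linear field with the same distribution as $u$.

To state the local result, let
\be
v=\int_a^2x\,d\sigma=\frac{(4-a^2)^{3/2}}{6\pi},
\ee
and similarly for $v'$. This is comparable to $\min(p,1-p)$, and $v/p\to2$ as $p\to0$. A projection of trace $p$ has $\tau(sP)\le v$ for every linear field. Hence $\|P_{(1)}\|_2\le v$, and $\la P_{(1)},P'_{(1)}\ra\le vv'$.

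\begin{theorem}\label{thm3}
For each $\bar\gamma<1$ there is $\epsilon>0$, independent of $n$, $p$ and $p'$, with the following property. If $0<\gamma\le\bar\gamma$ and the projections $P,P'$ satisfy
\be
\la P_{(1)},P'_{(1)}\ra\ge(1-\epsilon)\,vv',
\label{near}
\ee
then $\la P,TP'\ra\le\Lambda_\gamma(p,p')$. Equality holds only for half-spaces of the same linear field.
\end{theorem}

Condition (\ref{near}) holds in an $L^2$ neighborhood of any pair of such half-spaces.

\subsection{Factorization of the correlator}

We now prove Theorem \ref{thm1}. Take $\tau(F)=\tau(F')=1$. By (\ref{haag}), level $k$ contributes at most $(k+1)^2\gamma^k$ to (\ref{corr}), and these numbers add up to $\kappa_+$. This is the known upper bound. Optimality of both constants follows from (\ref{K}).

For the lower bound, let $X_0=|\xi\ra\la\zeta|$, where $\xi=F^{1/2}\Omega$ and $\zeta=F'^{1/2}\Omega$ are unit vectors. In this subsection $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$, applied to operators on $\cF$, are the trace, Hilbert--Schmidt and operator norms. With the Hilbert--Schmidt product,
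\be
\overline{F_I}\,F'_I=\la X_0,U_IX_0U_I^*\ra .
\ee
Define
\be
\cA X=\sum_i l_i^*Xl_i,\qquad \cB X=\sum_i l_iXl_i .
\ee
The map $\cA$ is a contraction for the trace norm, since its dual $Y\mapsto\sum l_iYl_i^*$ is an isometry for the operator norm. The map $\cB$ is a contraction for the Hilbert--Schmidt norm, since $\|\cB X\|_2^2=\sum_i\|Xl_i\|_2^2$.

Insert (\ref{wick}) for both factors in $U_IXU_I^*$, with breaking points $j$ and $j'$. Each letter up to $\min(j,j')$ sums to $\cA^*$, and each letter after $\max(j,j')$ sums to $\cA$. The letters in between all give $\cB$, or all give $\cB^*$. Thus
\be
\sum_{|I|=k}U_IXU_I^*=\sum_{r+|m|+r'=k}\cA^{*r}\,\cB^{(m)}\cA^{r'}X,
\label{levelk}
\ee
where $\cB^{(m)}$ is $\cB^m$ for $m\ge0$ and $\cB^{*|m|}$ for $m<0$. Put
\be
X=\sum_{r\ge0}\gamma^r\cA^rX_0,\qquad Y=\sum_{m\ge0}\gamma^m\cB^mX .
\ee
The first series converges in trace norm and the second in Hilbert--Schmidt norm. Summing (\ref{levelk}) over $k$, which is an absolutely convergent sum, gives
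\be
\la F,TF'\ra=2\,\Re\la X,Y\ra-\|X\|_2^2=\|Y\|_2^2-\gamma^2\|\cB Y\|_2^2\ge(1-\gamma^2)\|Y\|_2^2 .
\label{fact}
\ee
The two series are the operator versions of the two factors in the denominator of (\ref{K}).

From $X=Y-\gamma\cB Y$ we get $\|Y\|_2\ge\|X\|_2/(1+\gamma)$. The same argument applied to $X_0=X-\gamma\cA X$ bounds only the trace norm of $X$ from below, which is not enough. Here we use that $X_0$ has rank one. The following lemma is of the same type as Thompson's inequalities with a subtracted term \cite{thompson}.

\begin{lemma}\label{lem1}
If $X$ is of trace class and $\xi,\zeta$ are unit vectors, then
\be
\big\|X-|\xi\ra\la\zeta|\big\|_1\ge1+\|X\|_1-2\|X\| .
\ee
\end{lemma}

\begin{proof}
By approximation we may take $X$ of finite rank. After multiplying on the left by a unitary, we may take $X\ge0$. Let $\eta=\xi+\zeta$ and $V=1-|\eta\ra\la\eta|/\la\eta,\xi\ra$, with $V=1$ if $\eta=0$. Since $2\,\Re\la\eta,\xi\ra=\|\eta\|^2$, the operator $V$ is unitary. Also $V\xi=-\zeta$ and $\|V-1\|_1\le2$. The trace norm in question is therefore at least
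\[
\Re\Tr\,V\big(X-|\xi\ra\la\zeta|\big)=\|X\|_1+\Re\Tr\,(V-1)X+1\ge\|X\|_1-2\|X\|+1 . \qedhere
\]
\end{proof}

Since $\|X-X_0\|_1=\gamma\|\cA X\|_1\le\gamma\|X\|_1$, the lemma gives
\be
2\|X\|\ge1+(1-\gamma)\|X\|_1 .
\label{horn}
\ee
As $\|X\|_1\ge\|X\|$, it follows that $\|X\|_2\ge\|X\|\ge1/(1+\gamma)$. Then (\ref{fact}) is at least $(1-\gamma^2)/(1+\gamma)^4=\kappa_-$, which proves Theorem \ref{thm1}.

We shall also need to know when these bounds are nearly attained. Fix $\gamma$, and consider a sequence of pairs of positive observables of unit trace, with $n$ allowed to vary. Then
\be
\la F,TF'\ra\to\kappa_\pm\quad\Longrightarrow\quad\la F_{(1)},F'_{(1)}\ra\to\pm4 .
\label{stab}
\ee
For $\kappa_+$ this is immediate from the bound on each level.

For $\kappa_-$, put $c=1/(1+\gamma)$. The inequalities above force $\|Y\|_2\to c^2$, and $\|X\|_2,\|X\|\to c$. By (\ref{horn}), also $\|X\|_1\to c$. In $X_0=X-\gamma\cA X$ the Hilbert--Schmidt norms of the two terms are at most $c+o(1)$ and $\gamma c+o(1)$, so the triangle inequality is asymptotically saturated. Hence $X-cX_0$ and $\cA X+cX_0$ tend to zero in that norm. Because $\|X\|_1-\|X\|\to0$, the operator $X$ is within $o(1)$ of a rank one operator in trace norm. So $X-cX_0\to0$ in trace norm as well, and $\cA X_0+X_0\to0$ in Hilbert--Schmidt norm. Saturation in $X=Y-\gamma\cB Y$ gives in the same way $\cB X_0+X_0\to0$. By (\ref{levelk}),
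\be
\la F_{(1)},F'_{(1)}\ra=2\,\Re\la X_0,(\cA+\cB)X_0\ra\to-4 .
\ee

\section{Distribution functions}

\subsection{Singling out one matrix}

After a rotation of the fields, any given linear field $s$ may be taken to be $s_1$. A word which is not a power of the letter $1$ has a unique form $1^i\alpha1^j$, where $\alpha$ begins and ends with letters different from $1$. For such a word $U_{1^i\alpha1^j}=U_i(s)U_\alpha U_j(s)$. An observable is thus described by one function $f(x)$ and a family of kernels,
\be
f(x)=\sum_kF_{1^k}U_k(x),\qquad y_\alpha(x,t)=\sum_{i,j}F_{1^i\alpha1^j}\,U_i(x)U_j(t).
\ee
Left and right multiplication by $s$ become multiplication by $x$ and by $t$. We write $|y|^2=\sum_\alpha|y_\alpha|^2$, and denote by $y_{(k)}$ the part with $i+|\alpha|+j=k$. All integrals are with respect to $\sigma$ unless another measure is shown. We have
\be
\la F,TF'\ra=\la f,Tf'\ra+\sum_\alpha\gamma^{|\alpha|}\la y_\alpha,(T\otimes T)y'_\alpha\ra ,
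\label{split}
\ee
and, for hermitian $F$ and bounded $\phi$,
\be
\tau\big(\phi(s)F^2\big)=\int\phi f^2+\frac12\iint\big(\phi(x)+\phi(t)\big)|y|^2 .
\label{weight}
\ee

For a function $f$, let $\partial f=(f(x)-f(t))/(x-t)$. If $f$ is bounded and $\partial f$ is integrable, then
\be
\iint\partial f\;U_i(x)U_j(t)=\int f\,U_{i+j+1}.
\label{dd}
\ee
This follows from the principal value integral $\int U_j(t)\,d\sigma(t)/(x-t)=\cos(j+1)\theta$ and the addition formula for the sine. Since $\partial U_k=\sum_{i+j=k-1}U_i\otimes U_j$, we obtain
\be
\partial(Tf)=\gamma\,(T\otimes T)\,\partial f .
\label{zero}
\ee
For a step function, this is the equation obeyed by the zero mode that rotates $s$ towards another field.

Let $P_0=1_{\{s>a\}}$. Its divided difference $\partial P_0$ equals $1/|x-t|$ on the set
\be
O_a=\{(x,t):(x-a)(t-a)<0\},
\ee
and vanishes elsewhere. By (\ref{dd}) its integral is $v$.

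Now let $P$ be any projection of trace $p$, and put $D=P-P_0$. Let $A(x)$ and $y$ be the function and the kernels of $D$. The kernels of $P$ are the same $y$. Expanding $D^2$ and using $P^2=P$, we find
\be
\tau\big(\phi(s)D^2\big)=\int\phi\,|A|,\qquad A=-\sgn(x-a)\,|A|,\qquad\int A=0 .
\label{D2}
\ee
We measure the distance from the half-space by
\be
d=\tau\big(|s-a|D^2\big)=v-\tau(sP).
\ee
By (\ref{weight}),
\be
\iint\big(|x-a|+|t-a|\big)|y|^2\le2d .
\label{yd}
\ee
We will repeatedly use the following consequence of the Schwarz inequality and of $|U_i|\le i+1$. For kernels $z$ supported in a set $S$,
\be
\|z_{(k)}\|_2^2\le(k+1)^6\iint_S\frac{1}{|x-a|+|t-a|}\;\iint\big(|x-a|+|t-a|\big)|z|^2 .
\label{CS}
\ee
For $S=O_a$ the first integral equals $v$.

\subsection{The kernel of a projection near a half-space}

A small rotation of $P_0$ has a kernel supported in $O_a$. We need to show that, as far as the low levels are concerned, the same is true of any projection with $d\ll v$. This takes some care when $p$ is small, since $P$ may then be nearly orthogonal to $P_0$.

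\begin{lemma}\label{lem2}
Consider a sequence of projections, with $n$ allowed to vary, such that $p$ converges in $[0,1]$ and $d/v\to0$. Let $w$ be weights satisfying
\[
\lambda|x-a|\le w(x)\le C_0\lambda|x-a| ,
\]
where $\lambda>0$ may vary but $C_0$ is fixed, and put $\cE=\tau(w(s)D^2)$. Then far enough along the sequence:
\begin{itemize}
\item[(a)] $\|y_{(k)}\|_2\le C(k+1)^{m}\sqrt{vd}$ for all $k$, with fixed $C$ and $m$;
\item[(b)] for each fixed $k_0$ there are kernels $\tilde y$, supported in $O_a$, such that
\be
\iint\big(w(x)+w(t)\big)|\tilde y|^2\le(2+o(1))\,\cE,\qquad
\|(y-\tilde y)_{(k)}\|_2=o(\sqrt{vd})\quad(k\le k_0).
\label{replace}
\ee
\end{itemize}
\end{lemma}

\begin{proof}
If $d=0$ then $D=0$, and there is nothing to prove. Below, $C_k$ denotes constants growing at most polynomially in $k$.

\medskip\noindent\emph{The limit of $p$ lies in $(0,1)$.}
Here $v$ is bounded below and $d\to0$. Part (a) follows from (\ref{yd}) and (\ref{CS}) with $S$ the whole square. Let $\tilde y$ be the restriction of $y$ to $O_a$. The first part of (\ref{replace}) follows from (\ref{weight}).

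Put $\delta=d^{1/4}$. By (\ref{CS}), the portion of $y-\tilde y$ where $x$ or $t$ lies within $\delta$ of $a$ contributes at most $C_k\sqrt{d\,\delta\log(1/\delta)}$ to level $k$. What remains are the kernels of $e_\pm De_\pm$, where $e_\pm=1_{\{\pm(s-a)>\delta\}}$. These two operators are semidefinite, being $e_-Pe_-$ and $-e_+(1-P)e_+$. By (\ref{D2}) their traces are at most $d/\delta$ in absolute value. By (\ref{haag}) they contribute at most $2(k+1)d^{3/4}$. This proves (b).

\medskip\noindent\emph{The limit of $p$ is $0$.}
The case $p\to1$ reduces to this one under $P\to1-P$, $s\to-s$. Put $\ell=2-a$, so that $p$ and $v$ are comparable to $\ell^{3/2}$. Let
\be
\delta=\ell^{7/8},\qquad\chi=1_{\{s>a-\delta\}},\qquad\bar\chi=1-\chi .
\ee
Then $\tau(\chi)\le C\delta^{3/2}$.

Let $\xi=P\Omega$, so that $\|\xi\|^2=p$. By removing the initial string of letters $1$ from each word, we regard a vector of $\cF$ as a function of $x$, with values in the span of the words not beginning with $1$. In this picture $s$ is multiplication by $x$. For $x<a$ we have $\|\xi(x)\|^2=|A(x)|$, and so
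\be
\int_{x<a}(a-x)\|\xi(x)\|^2\le d,\qquad\int_{x<a}w(x)\|\xi(x)\|^2\le\cE .
\label{xi}
\ee
For $r\ne1$, the operator $l_r^*$ sees a vector only through its integral over $x$. On the support of $\bar\chi$ we have $2-x\le2(a-x)$, and $\int1/(2-x)=1$. Write $l_\beta$ for the product of creation operators along a word $\beta$. Summing over the words $\beta$ of a fixed positive length which do not begin with $1$, the Schwarz inequality gives
\be
\sum_\beta\|l_\beta^*\,\phi(s)\bar\chi\xi\|^2\le2d\,\|\phi\|_\infty^2,\qquad
\sum_\beta\|l_\beta^*\,\phi(s)\chi\xi\|^2\le C\delta^{3/2}p\,\|\phi\|_\infty^2 .
\label{ann}
\ee
We also have $\|\bar\chi\xi\|^2\le d/\delta$.

The coefficient of $P$ along $I=1^i\alpha1^j$ is $P_I=\la U_I\xi,\xi\ra$. We fix $i$, $j$ and $|\alpha|$, with sum $k$, and estimate errors in $\ell^2$ with respect to $\alpha$. Split each $\xi$ as $\chi\xi+\bar\chi\xi$.

The term with $\chi$ on both sides is the coefficient of $y$ restricted to $x,t>a-\delta$. On this square the density of $\sigma\otimes\sigma$ is at most $C\delta$. By (\ref{CS}) the term is at most $C_k\delta\sqrt d\le C_k\ell^{1/8}\sqrt{pd}$.

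In the other terms, expand $U_\alpha$ by (\ref{wick}). We obtain expressions
\be
\la\, l_{\beta'}^*\,U_j(s)\eta',\;l_\beta^*\,U_i(s)\eta\,\ra ,
\ee
where $\alpha$ is $\beta$ followed by the reverse of $\beta'$. Each of $\eta,\eta'$ is $\chi\xi$ or $\bar\chi\xi$, and at least one is $\bar\chi\xi$. The $\ell^2$ norm of such an expression is at most the product of the $\ell^2$ norms of its two sides.
\begin{itemize}
\item If both words are nonempty, (\ref{ann}) gives the bound $C_k\sqrt d\,(\sqrt d+\delta^{3/4}\sqrt p)$.
\item If one word is empty and the other acts on $\chi\xi$, the bound is $C_k\sqrt{d/\delta}\;\delta^{3/4}\sqrt p$.
\end{itemize}
In the remaining terms one word is empty and the other acts on $\bar\chi\xi$. They add up to
\be
\la U_j(s)\xi,\;l_\alpha^*U_i(s)\bar\chi\xi\ra+\la l_{\tilde\alpha}^*U_j(s)\bar\chi\xi,\;U_i(s)\xi\ra ,
\label{main}
\ee
with $\tilde\alpha$ the reverse of $\alpha$. This is at most $C_k\sqrt{pd}$ by (\ref{ann}), while all the other terms are $C_k\,o(\sqrt{pd})$. We have proved (a).

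For (b), note that $\|(2-s)\xi\|^2\le4\tau((2-s)P)\le4(\ell p+d)=o(p)$. Thus in (\ref{main}) we may replace $U_j(s)\xi$ by $\bar u_j\xi$ and $U_i(s)\xi$ by $\bar u_i\xi$, where $\bar u_j=p^{-1}\int_{x>a}U_j$. The error is $o(\sqrt{pd})$. For $|\alpha|\le k_0$, define
\be
g_\alpha(x)=\bar\chi(x)\,\la l_\alpha\xi,\xi(x)\ra,\qquad
\tilde y_\alpha(x,t)=\frac1p\Big[g_\alpha(x)\,1_{\{t>a\}}+1_{\{x>a\}}\,\overline{g_{\tilde\alpha}(t)}\Big],
\ee
and set $\tilde y_\alpha=0$ for longer words. These kernels are supported in $O_a$. Their coefficients are exactly (\ref{main}) after the replacement just made. This gives the second part of (\ref{replace}).

Finally, consider the Gram matrix of the vectors $l_\alpha\xi$, $|\alpha|\le k_0$. Its diagonal entries equal $p$. An off-diagonal entry vanishes unless one word extends the other. It then equals $\la\xi,l_1^rl_\beta\xi\ra=\la l_\beta^*U_r(s)\xi,\xi\ra$ or its conjugate, where $1^r\beta$ is the extension and $\beta$ is nonempty and does not begin with $1$. By (\ref{ann}) these numbers have $\ell^2$ norm $o(p)$. Each off-diagonal block between two given lengths is the identity tensored with such a row or column, so the Gram matrix has norm $(1+o(1))p$. Therefore
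\be
\sum_\alpha|g_\alpha(x)|^2\le(1+o(1))\,p\,\|\xi(x)\|^2 .
\ee
For $x<a-\delta$ and $t>a$ we have $w(t)\le C_0(\ell/\delta)\,w(x)$, and $\ell/\delta\to0$. Together with (\ref{xi}), this gives the first part of (\ref{replace}).
\end{proof}

\subsection{Local extremality}

We now prove Theorem \ref{thm3}. In this subsection $\kappa_\pm$ are evaluated at $\bar\gamma$, so that $\kappa_-\le K\le\kappa_+$ for all $\gamma\le\bar\gamma$. If the theorem fails, there is a sequence of counterexamples with $\epsilon\to0$, and we may assume that $p$ and $p'$ converge.

Choose the linear field $s$ along $P_{(1)}$, and use the same $s$ to define $P_0'=1_{\{s>a'\}}$, $D'$, $A'$, $y'$ and $d'$. This choice has two consequences. First, $y_{(1)}=0$. Second, $\la P_{(1)},P'_{(1)}\ra=(v-d)(v'-d')$, so that (\ref{near}) gives $d\le\epsilon v$ and $d'\le\epsilon v'$.

Let $h=TP_0'$ and $h'=TP_0$. By (\ref{zero}),
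\be
\partial h=\gamma\,(T\otimes T)\,\partial P_0',\qquad
\gamma\kappa_-^2v'\le\partial h\le\gamma\kappa_+^2v' ,
\label{h}
\ee
and likewise for $h'$. In particular $h$ is increasing. The weights $w=|h-h(a)|$ and $w'=|h'-h'(a')|$ satisfy the hypothesis of Lemma \ref{lem2}. The corresponding quantities $\cE$ and $\cE'$ are comparable to $\gamma v'd$ and $\gamma vd'$, so
\be
\gamma\sqrt{vv'dd'}\le C(\cE+\cE').
\label{geo}
\ee
By (\ref{D2}), $\la D,h\ra=-\cE$ and $\la D',h'\ra=-\cE'$. We thus have the exact relation
\be
\la P,TP'\ra=\Lambda_\gamma(p,p')+\la D,TD'\ra-\cE-\cE' .
\label{exact}
\ee
It remains to show that $\la D,TD'\ra$ is at most a fixed fraction of $\cE+\cE'$. We use (\ref{split}).

Since $A$ and $A'$ have mean zero, in $\la A,TA'\ra$ we may replace the kernel by
\[
K(x,x')-K(a,x')-K(x,a')+K(a,a') .
\]
This is bounded by $C\gamma|x-a||x'-a'|$. Hence $|\la A,TA'\ra|\le C\gamma dd'$, which is $o(\cE+\cE')$ by (\ref{geo}).

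In the second term of (\ref{split}), fix $k_0$ and replace $y,y'$ by the kernels $\tilde y,\tilde y'$ of Lemma \ref{lem2}. These also obey the bound (a) of that lemma, with constants independent of $k_0$, by (\ref{replace}) and (\ref{CS}) with $S=O_a$ or $O_{a'}$. Using (\ref{geo}), the error is at most
\be
\Big(o(1)+C\sum_{k>k_0}\bar\gamma^{\,k-1}(k+1)^{2m}\Big)(\cE+\cE'),
\label{tail}
\ee
where $C$ and $m$ do not depend on $k_0$.

We now apply the Schur test, with the zero modes as test functions. Suppose that $L$ is a nonnegative symmetric kernel on pairs $(x,t)$ such that
\be
\gamma L\,\partial P_0'\le\vartheta\,\partial h,\qquad\gamma L\,\partial P_0\le\vartheta\,\partial h' .
\label{schurhyp}
\ee
For $Z\in O_a$ and $Z'\in O_{a'}$, use
\[
2|\tilde y_\alpha(Z)||\tilde y'_\alpha(Z')|\le|\tilde y_\alpha(Z)|^2\frac{\partial P_0'(Z')}{\partial P_0(Z)}+|\tilde y'_\alpha(Z')|^2\frac{\partial P_0(Z)}{\partial P_0'(Z')} .
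\]
On $O_a$ we have $\partial h/\partial P_0=w(x)+w(t)$, and similarly on $O_{a'}$. It follows that
\be
\gamma\,|\la\tilde y_\alpha,L\tilde y'_\alpha\ra|\le\frac\vartheta2\iint\Big[\big(w(x)+w(t)\big)|\tilde y_\alpha|^2+\big(w'(x)+w'(t)\big)|\tilde y'_\alpha|^2\Big].
\label{schur}
\ee

For $|\alpha|\ge2$ we take $L=\gamma^{|\alpha|-1}K\otimes K$. By (\ref{h}), condition (\ref{schurhyp}) holds with $\vartheta=\bar\gamma$.

For $|\alpha|=1$ we take $L=K\otimes K-\kappa_-^2$, which is still nonnegative. By (\ref{h}),
\be
\gamma L\,\partial P_0'=\partial h-\gamma\kappa_-^2v'\le\big(1-\kappa_-^2/\kappa_+^2\big)\,\partial h ,
\ee
and likewise for the other condition. The constant that we subtracted contributes $\gamma\kappa_-^2\la\tilde y_{(1)},\tilde y'_{(1)}\ra$. Since $y_{(1)}=0$, this is $o(\cE+\cE')$ by (\ref{replace}) and (\ref{geo}).

Let $\vartheta_0=\max(\bar\gamma,\,1-\kappa_-^2/\kappa_+^2)<1$. Summing (\ref{schur}) over $\alpha$ and using (\ref{replace}) gives $(\vartheta_0+o(1))(\cE+\cE')$. Choose $k_0$ so that the tail in (\ref{tail}) is less than $(1-\vartheta_0)/4$. Then, far enough along the sequence, (\ref{exact}) gives
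\be
\la P,TP'\ra\le\Lambda_\gamma(p,p')-\frac{1-\vartheta_0}{2}\,(\cE+\cE').
\ee
The last term vanishes only if $D=D'=0$. So the members of the sequence are eventually not counterexamples, and Theorem \ref{thm3} is proved.

\subsection{Weak correlation and small fractions}

To obtain cases (i) and (ii) of Theorem \ref{thm2}, it is enough to show that any pair with $\la P,TP'\ra\ge\Lambda_\gamma(p,p')$ satisfies (\ref{near}).

For (i), take $\bar\gamma=1/2$. Applying (\ref{haag}) to $P$ or to $1-P$ gives $\|P_{(k)}\|_2\le C(k+1)v$ for $k\ge1$. Hence
\be
\big|\la P,TP'\ra-pp'-\gamma\la P_{(1)},P'_{(1)}\ra\big|\le C\gamma^2vv' .
\ee
The same holds for the half-spaces, for which the level one term is $\gamma vv'$. A pair which does at least as well as the half-spaces thus has $\la P_{(1)},P'_{(1)}\ra\ge(1-2C\gamma)vv'$. This is (\ref{near}) when $\gamma$ is below an absolute constant.

For (ii), fix $\gamma$ and take a sequence of such pairs with $p$ and $p'$ each tending to $0$ or $1$. Replacing both projections by their complements if necessary, we may assume $p\to0$.

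If $p'\to0$, then $\Lambda_\gamma/pp'\to K(2,2)=\kappa_+$. Theorem \ref{thm1} and (\ref{stab}), applied to $P/p$ and $P'/p'$, give $\la P_{(1)},P'_{(1)}\ra\sim4pp'\sim vv'$.

If $p'\to1$, then
\be
\frac{\la P,T(1-P')\ra}{p(1-p')}\le\frac{p-\Lambda_\gamma(p,p')}{p(1-p')}\to K(2,-2)=\kappa_- .
\ee
This time the lower bound of Theorem \ref{thm1} is asymptotically saturated. By (\ref{stab}), $\la P_{(1)},P'_{(1)}\ra\sim4p(1-p')\sim vv'$.

In both cases (\ref{near}) holds eventually, which proves (ii).

\section{The balanced case}

When $p=p'=1/2$, reflection symmetry allows a direct argument with an explicit range of $\gamma$. Let $H=T\,\sgn$, a function of one variable. We will show the following. If $\gamma\le2/5$, $F$ is hermitian with $\tau(F)=0$, and $s$ is a linear field to which $F_{(1)}$ is proportional, then
\be
\la F,TF\ra\le\tau\big(|H(s)|\,F^2\big),
\label{quad}
\ee
with equality only for multiples of $\sgn(s)$.

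For $F=2P-1$ the right side is $\int|H|=\la\sgn,T\,\sgn\ra$. Since $T$ is positive and injective, the Schwarz inequality for the form $\la\cdot,T\,\cdot\ra$ then gives case (iii) of Theorem \ref{thm2}, including the case of equality.

By (\ref{split}) and (\ref{weight}), we must prove
\be
\la f,Tf\ra\le\int|H|f^2,\qquad
\gamma^{|\alpha|}\la y_\alpha,(T\otimes T)y_\alpha\ra\le\frac12\iint W|y_\alpha|^2 ,
\label{two}
\ee
where $W=|H(x)|+|H(t)|$. Here $f$ has mean zero, and so does $y_\alpha$ when $|\alpha|=1$. Both inequalities separate according to parity in each variable. We may therefore work on $[0,2]$ with the probability measure $d\mu=2\,d\sigma$, which is used in all integrals below unless $d\sigma$ is shown. On even and odd functions, $T$ has the kernels
\be
T_\pm(x,x')=\tfrac12\big[K(x,x')\pm K(x,-x')\big].
\ee
Both are positive for $x,x'>0$. Also $T_+1=1$ and $T_-1=H\le1$.

The Schur test says that a nonnegative symmetric kernel $L$ with $L\phi\le V\phi$, for some $\phi>0$, satisfies $L\le V$ as a quadratic form. With $\phi=1$ it gives
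\be
T_-\le H,\qquad T_-\otimes T_\pm\le W,\qquad T_+\otimes T_-\le W .
\label{odd}
\ee
In the first of these, equality holds only for constant functions on $(0,2]$.

Next, $\partial\,\sgn=(1-\sgn\,x\;\sgn\,t)/(|x|+|t|)$. Equation (\ref{zero}) at the points $(x,-t)$ and $(x,t)$, with $x,t>0$, reads
\be
\gamma\,(T_+\otimes T_++T_-\otimes T_-)\frac1{x+t}=\frac{W}{x+t},\qquad
\gamma\,(T_+\otimes T_+-T_-\otimes T_-)\frac1{x+t}=\partial H .
\ee
The first relation and the Schur test give
\be
\gamma\,T_+\otimes T_+\le W .
\label{even}
\ee
The two relations together give $\partial H\le W/(x+t)$, which says that $H(x)/x$ is nonincreasing.

Since $\gamma<1/2$, the bounds (\ref{odd}) and (\ref{even}) prove (\ref{two}), strictly for nonzero $y_\alpha$, in all but two sectors. These are the even part of $f$, and the doubly even part of $y_\alpha$ for $|\alpha|=1$. In both we use the vanishing of the mean.

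The Chebyshev coefficients of $\sgn$ are
\be
c_{2m+1}=\frac2\pi(-1)^m\Big(\frac1{2m+1}+\frac1{2m+3}\Big)=\frac2\pi\int_0^1(-z^2)^m(1+z^2)\,dz ,
\label{ck}
\ee
so $c_1=8/3\pi$. The series $H(2)=\sum_k(k+1)c_k\gamma^k$ is alternating with decreasing terms. Its first two terms and the monotonicity of $H(x)/x$ give
\be
H(x)\ge b\,\gamma c_1x,\qquad b=1-\tfrac45\gamma^2\ge0.872 .
\label{Hlow}
\ee

Consider an even $f$ of mean zero. Its coefficient along $U_{2i}$ is unchanged if we subtract $U_{2i}(0)$ from that polynomial. Now $U_{2i}-U_{2i}(0)=x\,g_i$, where $g_i$ is an alternating sum of $U_1,U_3,\dots,U_{2i-1}$. Hence
\be
\int\frac{(U_{2i}-U_{2i}(0))^2}{x}=\int|x|\,g_i^2\,d\sigma\le\|xg_i\|_2\,\|g_i\|_2=\sqrt{2i}.
\ee
By the Schwarz inequality and (\ref{Hlow}),
\be
\la f,Tf\ra\le\sum_{i\ge1}\gamma^{2i}\sqrt{2i}\int xf^2
\le\frac{\sqrt2\,\gamma}{b\,c_1(1-\gamma^2)^{3/2}}\int Hf^2 .
\ee
The prefactor increases with $\gamma$, and is less than $0.994$ at $\gamma=2/5$.

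For the doubly even kernels, (\ref{dd}) gives $\iint U_{2r}(x)U_{2r'}(t)/(x+t)=c_{2r+2r'+1}$. Using $U_{2i}^2=\sum_{r=0}^{2i}U_{2r}$ and (\ref{ck}),
\be
\iint\frac{U_{2i}(x)^2\,U_{2j}(t)^2}{x+t}=\frac2\pi\int_0^1\frac{(1+z^{4i+2})(1+z^{4j+2})}{1+z^2}\,dz\le c_1 .
\ee
The term $i=j=0$ is absent for a kernel of mean zero. The Schwarz inequality and (\ref{Hlow}) therefore give
\be
\gamma\,\la y_\alpha,(T_+\otimes T_+)y_\alpha\ra\le\frac{(1-\gamma^2)^{-2}-1}{b}\iint W|y_\alpha|^2 .
\ee
This prefactor also increases with $\gamma$, and is less than $0.48$ at $\gamma=2/5$.

Thus (\ref{two}) holds in all sectors. It is strict unless $y=0$ and $f$ is a multiple of $\sgn$. This proves (\ref{quad}) and completes the proof of Theorem \ref{thm2}.

\section{Conclusions and discussion}

The correlated Wigner distribution, derived for one matrix and its Laplacian, bounds the correlations of all planar observables. For every $|\gamma|<1$, its extreme values bound the density of eigenvector overlaps on both sides. In the three regimes of Theorem \ref{thm2}, it gives the largest and the smallest overlap between eigenspaces of given dimensions. Neither additional fields nor a different ordering can improve on it there.

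The lower bound shows a qualitative difference from commuting fields. For ordinary correlated Gaussian variables, the joint probability of two events can be arbitrarily small compared to the product of their probabilities. For planar matrices, any spectral window of one observable overlaps any spectral window of the other by a fixed fraction of the value for independent matrices.

The inequalities also apply to two planar families with a general matrix of cross-correlations, such as several derivatives of one field. Take each family orthonormal, and let $\gamma$ be the norm of that matrix. The correlator is then $\la F,T\Phi(F')\ra$, where $\Phi$ is the second quantization of a contraction, and is positive, unital and trace preserving \cite{BKS}. Theorem \ref{thm1} applies directly. So does (\ref{borell}), because the projections of trace $p'$ are the extreme points of the set of $0\le F'\le1$ with that trace.

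The main question left open is whether (\ref{borell}) holds for all $\gamma$, $p$ and $p'$. By Theorem \ref{thm3}, a counterexample could not be close to a pair of half-spaces. A proof would have to use that the observables have scalar coefficients. To see this, allow $2\times2$ coefficients, and consider the projection onto the line at angle $\pi\sigma([-2,s])$. Its mean is half the identity. It is a Lipschitz function of $s$, so its correlation with itself falls short of $1/2$ by only $O(1-\gamma)$. By (\ref{ck}), the shortfall for a half-space is of order $(1-\gamma)\log(1/(1-\gamma))$. The inequality with such coefficients is therefore false near $\gamma=1$. In our arguments the restriction to scalar coefficients enters through the rank of $X_0$, and through the possibility of aligning $P_{(1)}$ with a single field.

\begin{thebibliography}{99}
\bibitem{wigner} E.P. Wigner, Ann. Math. {\bf 62} (1955) 548.
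\bibitem{voic} D. Voiculescu, Invent. Math. {\bf 104} (1991) 201; D. Voiculescu, K. Dykema and A. Nica, {\it Free Random Variables} (AMS, 1992).
\bibitem{madore} J. Madore, Class. Quant. Grav. {\bf 9} (1992) 69.
\bibitem{stein} H. Steinacker, {\it A non-perturbative approach to non-commutative scalar field theory}, hep-th/0501174.
\bibitem{NPT} V.P. Nair, A.P. Polychronakos and J. Tekel, {\it Fuzzy spaces and new random matrix ensembles}, arXiv:1109.3349.
\bibitem{tekel} J. Tekel, {\it Random matrix approach to scalar fields on fuzzy spaces}, arXiv:1301.2154.
\bibitem{poly} A.P. Polychronakos, {\it Effective action and phase transitions of scalar field on the fuzzy sphere}, arXiv:1306.6645.
\bibitem{borell} C. Borell, Z. Wahrsch. Verw. Gebiete {\bf 70} (1985) 1.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Ann. Math. {\bf 171} (2010) 295.
\bibitem{MN} E. Mossel and J. Neeman, J. Eur. Math. Soc. {\bf 17} (2015) 433.
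\bibitem{eldan} R. Eldan, Invent. Math. {\bf 201} (2015) 561.
\bibitem{BT} A. Baernstein and B.A. Taylor, Duke Math. J. {\bf 43} (1976) 245.
\bibitem{biane} P. Biane, {\it Free hypercontractivity}, Commun. Math. Phys. {\bf 184} (1997) 457.
\bibitem{haag} U. Haagerup, Invent. Math. {\bf 50} (1979) 279.
\bibitem{boz} M. Bo\.zejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. {\bf 2} (1999) 203; see also P. Biane and R. Speicher, Probab. Theory Relat. Fields {\bf 112} (1998) 373.
\bibitem{shl} D. Shlyakhtenko, {\it A free analog of Bobkov's Gaussian isoperimetry inequality}, arXiv:2606.27837.
\bibitem{heil} S. Heilman, {\it Euclidean partitions optimizing noise stability}, Electron. J. Probab. {\bf 19} (2014).
\bibitem{HT} S. Heilman and A. Tarter, {\it Three candidate plurality is stablest for small correlations}, Forum Math. Sigma {\bf 9} (2021).
\bibitem{BKS} M. Bo\.zejko, B. K\"ummerer and R. Speicher, Commun. Math. Phys. {\bf 185} (1997) 129.
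\bibitem{thompson} R.C. Thompson, SIAM J. Appl. Math. {\bf 32} (1977) 39.
\end{thebibliography}

\end{document}
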